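\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mS}{\mathcal S}
\newcommand{\mF}{\mathcal F}
\newcommand{\hQ}{\hat Q}
\newcommand{\hL}{\hat L}
\newcommand{\hD}{\hat D}
\newcommand{\hM}{\hat M}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\bP}{\bar P}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{Uniqueness of Normalized Equilibria at All Weights for Nearly Degraded Gaussian Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The game between $K$ selfish receivers of a multiple-input multiple-output Gaussian broadcast channel is studied under dirty paper coding with a fixed order, assuming that every transmit direction is heard by some receiver. Yerramalli, Jain and Mitra proved that the normalized equilibrium (NoE) is unique when the channel is aligned and degraded and the weights are nonincreasing. This paper proves uniqueness for \textit{all} positive weights, without alignment, and for any compact convex constraint on the transmit covariance that admits a positive definite matrix. The channel need only be degraded, in the order matching the encoder, up to a factor $\cos^2(\pi/(K+1))$. Under a joint covariance constraint the factor improves to $\cos^2(\pi/K)$. Both constants are best possible. With equal weights and a joint covariance constraint, the NoE is shown to be unique on all channels, degraded or not, if and only if $K\le 6$.
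\end{abstract}

\section{Introduction}
\label{sec:intro}
We study a multiple-input multiple-output (MIMO) Gaussian \textbf{broadcast channel} (GBC) whose receivers compete for the resources of one transmitter. Each receiver selects the covariance of its own signal, and the sum of these covariances is constrained. \textit{Our aim is to determine when the weights assigned to the receivers single out one operating point of the channel.}

Games with a shared constraint typically have many generalized Nash equilibria. Rosen \cite{Rosen} selected among them by fixing a weight for each player, which gives the normalized equilibrium (NoE), and he proved that the NoE is unique under diagonal strict concavity (DSC). A generalization of this condition appears in \cite{Altman}. For MIMO multiple access games \cite{BelmegaGames}, DSC leads to matrix trace inequalities, which were established in \cite{BLD,BJL} and refined in \cite{FL}.

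The broadcast game was introduced by Yerramalli, Jain and Mitra \cite{YJM12}, whose work is the closest to ours. They verified DSC on the aligned and degraded channel for weights $r_1\ge\dots\ge r_K$, and for $r_1\ge r_2/4$ when $K=2$. Other weights and other channels were left open. Their later paper \cite{YJM13} treats the sum power constraint with the same ranges of weights. It also asserts that the equilibrium rates are unique on every GBC for nonincreasing weights, a claim to which we return in Section~\ref{sec:disc}.

We assume throughout that dirty paper coding is used with a fixed order and that every transmit direction is heard by some receiver. Our contributions are as follows. (1) We prove that the NoE is unique for every positive weight vector on every channel that is degraded in the order matching the encoder. The channel need not be aligned, and covariance, sum power and per-antenna constraints are all covered. (2) The same holds when degradedness is relaxed by the factor $\cos^2(\pi/K)$ for a covariance constraint, or $\cos^2(\pi/(K+1))$ for a general convex constraint. (3) Neither constant can be lowered. In particular, the theorem of \cite{YJM12} does not extend to all aligned channels. (4) For equal weights, no degradedness is needed when $K\le6$ under a covariance constraint, or when $K\le5$ under a general convex constraint. Both bounds on $K$ are exact.

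DSC fails for general weights, so a different argument is required. We regard the multiplier of the shared constraint as a price and compare the total covariances demanded at two prices, as in uniqueness proofs based on the law of demand \cite{MWG}. The new step is an inequality for a single receiver in a seminorm built from the price itself. The weight of the receiver does not appear in this inequality.

Section~\ref{sec:model} gives the signal model and the matrix tools. Section~\ref{sec:game} proves the uniqueness results and their sharpness, and Section~\ref{sec:concl} concludes.

\section{Signal Model and Preliminaries}
\label{sec:model}
This section fixes the channel model and the solution concept. All matrices are real, and $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{Broadcast channel model}
A transmitter with $t$ antennas sends $\underline x=\sum_{k=1}^K\underline x_k$ to $K\ge2$ receivers, where the $\underline x_k\sim\mathcal N(0,Q_k)$ are independent. Receiver $k$ observes
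\[
\underline y_k=H_k\underline x+\underline n_k,\qquad \underline n_k\sim\mathcal N(0,N_k),\quad N_k\succ0 .
\]
We write
\[
G_k=H_k^TN_k^{-1}H_k,\qquad \Sigma_k=\sum_{i\le k}Q_i,\qquad \Sigma_0=0 .
\]
We always assume that $\sum_kG_k\succ0$, which excludes directions that no receiver hears. The individual $G_k$ may be singular.

The transmitter requires $\Sigma_K\in\mS$. Here $\mS$ is a compact convex set of positive semidefinite matrices that contains a positive definite matrix. Sum power and per-antenna constraints have this form, as does the \textit{covariance constraint}
\[
\mS=\{\Sigma:0\preceq\Sigma\preceq S\},\qquad S\succ0 .
\]
A singular $S\ne0$ is handled by restricting all matrices to its range, which preserves the hypotheses below. To treat all constraints together, we set
\[
m=\begin{cases}K-1&\text{for a covariance constraint,}\\ K&\text{otherwise.}\end{cases}
\]

Following \cite{WSS}, the channel is \textit{aligned} (an AMBC) if every $H_k=I$. It is \textit{aligned and degraded} (an ADBC) if moreover $N_1\preceq\dots\preceq N_K$. We call a general GBC \textit{degraded} if $G_1\succeq\dots\succeq G_K$.

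\begin{mydef}
The GBC is \textbf{nearly degraded} if
\begin{equation}
\cos^2\!\Big(\frac{\pi}{m+1}\Big)\,G_k\preceq G_{k-1},\qquad 2\le k\le m .
\label{e:near}
\end{equation}
\end{mydef}
Every degraded channel, and hence every ADBC, is nearly degraded. Under a covariance constraint, (\ref{e:near}) does not involve $G_K$, and for $K=2$ it is empty.

\subsection{Normalized equilibrium points}
The jointly feasible strategies form the compact convex set
\[
\mF=\{(Q_1,\dots,Q_K):Q_k\succeq0,\ \Sigma_K\in\mS\}.
\]
Let $v_k(Q_k,Q_{-k})$ be the utility of player $k$, where $Q_{-k}$ lists the strategies of the other players.

\begin{mydef}[\cite{Rosen,YJM12}]
A point $Q\in\mF$ is a \textbf{normalized equilibrium} for $\underline r\in\mathbb R^K_{++}$ if $Q'=Q$ maximizes
\[
f(Q',Q,\underline r)=\sum_{k=1}^Kr_kv_k(Q'_k,Q_{-k})
\]
over $Q'\in\mF$.
\end{mydef}

\subsection{Matrix inequalities}
For $A,B\succeq0$ and symmetric $X,Y$, let
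\[
\langle X,Y\rangle_{A,B}=\Tr(XAYB).
\]
This is a positive semidefinite symmetric bilinear form, with seminorm $\|X\|_{A,B}=\|A^{1/2}XB^{1/2}\|_F$. The square of the seminorm is additive and nondecreasing in each of $A$ and $B$. The use of these forms together with the Cauchy--Schwarz inequality comes from \cite{BLD,FL}. We also recall that $\Tr(AB)\ge0$, with equality only if $AB=0$.

The adjacency matrix of a path on $m$ vertices has the simple largest eigenvalue $2\cos(\pi/(m+1))$. This gives the classical inequality \cite{FTT}
\begin{equation}
\sum_{k=2}^ma_ka_{k-1}\le\cos\Big(\frac{\pi}{m+1}\Big)\sum_{k=1}^ma_k^2 ,
\label{e:path}
\end{equation}
with equality exactly for the multiples of the vector $a_k=\sin(k\pi/(m+1))$.

For $G,\Sigma\succeq0$, define
\[
M(G,\Sigma)=G^{1/2}(I+G^{1/2}\Sigma G^{1/2})^{-1}G^{1/2}.
\]
This is the gradient of $\log|I+G\Sigma|$ in $\Sigma$. It is positive semidefinite and has the same kernel as $G$.

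\begin{lemma}
\label{l:M}
Let $G,\Sigma,\Sigma',P\succeq0$, let $X$ be symmetric, and let $\kappa>1$.
\begin{itemize}
\item[(a)] $M$ is nondecreasing in $G$ and nonincreasing in $\Sigma$.
\item[(b)] $M(G,\Sigma')-M(G,\Sigma)=M(G,\Sigma)(\Sigma-\Sigma')M(G,\Sigma')$.
\item[(c)] $(X-P)M(G,\Sigma+P)(X-P)\preceq XM(G,\Sigma)X+P$.
\item[(d)] $M(\kappa G,\Sigma)\preceq\kappa M(G,\Sigma)-\epsilon G\Sigma G$ for some $\epsilon>0$.
\item[(e)] $PM(G,\Sigma+P)P\preceq\rho P$ for some $\rho\in(0,1)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
By continuity, it suffices to prove (a)--(c) for $G\succ0$. Then $M(G,\Sigma)=Z^{-1}$ with $Z=G^{-1}+\Sigma$, and (a) and (b) are standard properties of the inverse. With $W=X+Z$, the two sides of (c) are
\begin{gather*}
W(Z+P)^{-1}W-2W+Z+P,\\
WZ^{-1}W-2W+Z+P,
\end{gather*}
so (c) follows from $(Z+P)^{-1}\preceq Z^{-1}$.

For (d), put $B=G^{1/2}\Sigma G^{1/2}$. Then $\kappa M(G,\Sigma)-M(\kappa G,\Sigma)$ equals
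\[
\kappa(\kappa-1)\,G^{1/2}B(I+B)^{-1}(I+\kappa B)^{-1}G^{1/2},
\]
which dominates a positive multiple of $G^{1/2}BG^{1/2}=G\Sigma G$. Part (e) follows from (a) and
\[
P^{1/2}M(G,P)P^{1/2}=I-(I+P^{1/2}GP^{1/2})^{-1}\prec I .
\]
\end{IEEEproof}

\section{Normalized Equilibria of the Broadcast Channel Game}
\label{sec:game}

\subsection{Model of the game}
As in \cite{YJM12}, the transmitter uses dirty paper coding in the order $(K,K-1,\dots,1)$. The utility of receiver $k$ is its rate, up to a constant factor:
\[
v_k(Q_k,Q_{-k})=\log\frac{|I+G_k\Sigma_k|}{|I+G_k\Sigma_{k-1}|}.
\]
It is continuous in $Q$ and concave in $Q_k$, and its gradient in $Q_k$ is $M_k:=M(G_k,\Sigma_k)$.

\subsection{Existence and characterization of equilibrium points}
An NoE exists for every $\underline r\in\mathbb R^K_{++}$ \cite{Rosen,YJM12}. Indeed, the map $Q\mapsto\arg\max_{\mF}f(\cdot,Q,\underline r)$ has nonempty convex values and a closed graph, so Kakutani's theorem applies. We need the Karush--Kuhn--Tucker conditions for a general $\mS$.

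\begin{lemma}
\label{l:kkt}
A point $Q\in\mF$ is an NoE if and only if there are a symmetric matrix $D$, called the price, and matrices $L_k\succeq0$ such that
\begin{align}
&r_kM_k+L_k=D,\quad L_kQ_k=0\quad\text{for all }k,\label{e:k1}\\
&\Tr[D(\Sigma-\Sigma_K)]\le0\quad\text{for all }\Sigma\in\mS.\label{e:k2}
\end{align}
In that case $D\succ0$, and under a covariance constraint $\Sigma_K=S$.
\end{lemma}
\begin{IEEEproof}
By concavity, $Q$ is an NoE if and only if $(r_kM_k)_k$ lies in the normal cone of $\mF$ at $Q$. In the space of $K$-tuples of symmetric matrices, $\mF$ is the intersection of $\{Q_k\succeq0\text{ for all }k\}$ and $\{\Sigma_K\in\mS\}$. The interior of the first set meets the second, because $\mS$ contains a positive definite matrix. The normal cone of $\mF$ is therefore the sum of the two normal cones \cite[Cor.~23.8.1]{Rock}.

The first cone consists of the tuples $(-L_k)_k$ with $L_k\succeq0$ and $L_kQ_k=0$. An element of the second is orthogonal to all tuples with zero sum, so that cone consists of the tuples $(D,\dots,D)$ satisfying (\ref{e:k2}). This proves the equivalence.

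Since $\ker M_k=\ker G_k$, we have $KD\succeq\sum_kr_kM_k\succ0$. Under a covariance constraint, (\ref{e:k2}) gives $\Tr[D(S-\Sigma_K)]\le0$, and hence $\Sigma_K=S$.
\end{IEEEproof}

\subsection{Comparison of two normalized equilibrium points}
Let $Q$ and $\hQ$ be NoEs for the same weights. A hat marks the quantities that belong to $\hQ$. Define
\begin{gather*}
\Delta_k=Q_k-\hQ_k,\qquad X_k=\Sigma_k-\hS_k,\\
\mu_k=\Tr(L_k\hQ_k)\ge0,\qquad\hat\mu_k=\Tr(\hL_kQ_k)\ge0,\\
\tau_k=\Tr[\Delta_k(\hD-D)].
\end{gather*}
Applying (\ref{e:k2}) to each equilibrium and adding, we obtain
\begin{equation}
\sum_{k=1}^K\tau_k=\Tr[X_K(\hD-D)]\le0 .
\label{e:sum}
\end{equation}
By (\ref{e:k1}) and Lemma~\ref{l:M}(b),
\begin{equation}
\tau_k=r_k\langle\Delta_k,X_k\rangle_{M_k,\hM_k}+\mu_k+\hat\mu_k .
\label{e:tau}
\end{equation}
In particular, under a covariance constraint,
\begin{equation}
X_K=0\quad\text{and}\quad\tau_K=\mu_K+\hat\mu_K .
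\label{e:last}
\end{equation}
Up to this point the argument is that of \cite{Rosen,YJM12}, where $\mu_k$ and $\hat\mu_k$ are then discarded. We use $\mu_k$ to replace $r_kM_k$ by the matrix $D$, which is common to all receivers.

\begin{lemma}
\label{l:key}
Let $\hM_k^-=M(G_k,\hS_{k-1})$, and put
\[
a_k=\|X_k\|_{D,\hM_k},\qquad b_k=\|X_{k-1}\|_{D,\hM_k^-}.
\]
Then $\tau_k\ge a_k^2-a_kb_k+\hat\mu_k$ for every $k$.
\end{lemma}
\begin{IEEEproof}
Since $D=r_kM_k+L_k$, we have $a_k^2=p^2+l^2$ and $b_k^2=p_0^2+l_0^2$, where
\begin{align*}
p&=\|X_k\|_{r_kM_k,\hM_k},& p_0&=\|X_{k-1}\|_{r_kM_k,\hM_k^-},\\
l&=\|X_k\|_{L_k,\hM_k},& l_0&=\|X_{k-1}\|_{L_k,\hM_k^-}.
\end{align*}
We have $\Delta_k=X_k-X_{k-1}$ and $\hM_k\preceq\hM_k^-$. The Cauchy--Schwarz inequality therefore gives
\[
r_k\langle\Delta_k,X_k\rangle_{M_k,\hM_k}\ge p^2-pp_0 .
\]
Next, $L_kQ_k=0$ implies $L_kX_k=L_k(X_{k-1}-\hQ_k)$. By Lemma~\ref{l:M}(c),
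\begin{align*}
l^2&=\Tr[L_k(X_{k-1}-\hQ_k)\hM_k(X_{k-1}-\hQ_k)]\\
&\le\Tr[L_k(X_{k-1}\hM_k^-X_{k-1}+\hQ_k)]=l_0^2+\mu_k .
\end{align*}
Thus $\mu_k\ge\max\{0,l^2-l_0^2\}\ge l^2-ll_0$. Substituting both bounds in (\ref{e:tau}) yields
\[
\tau_k\ge a_k^2-(pp_0+ll_0)+\hat\mu_k ,
\]
and $pp_0+ll_0\le a_kb_k$.
\end{IEEEproof}

\subsection{Uniqueness results}
We can now prove the main result.

\begin{prop}
\label{p:main}
On a nearly degraded GBC, the game has exactly one NoE for every $\underline r\in\mathbb R^K_{++}$. In particular, this holds on every ADBC.
\end{prop}
\begin{IEEEproof}
Let $Q$ and $\hQ$ be NoEs. If $X_1G_1\ne0$, then
\[
X_1G_1Q_1-X_1G_1\hQ_1=X_1G_1X_1\ne0 .
\]
Exchanging the two equilibria only changes the sign of $X_1$. We may therefore label them so that
\begin{equation}
X_1G_1\ne0\ \Longrightarrow\ X_1G_1\hQ_1\ne0 .
\label{e:label}
\end{equation}
We first show that
\begin{equation}
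a_1=\dots=a_m=0,\qquad\hat\mu_1=\dots=\hat\mu_K=0 .
\label{e:zero}
\end{equation}
Note that $b_1=0$. If $m=1$, then (\ref{e:sum}), (\ref{e:last}) and Lemma~\ref{l:key} give $0\ge a_1^2+\hat\mu_1+\hat\mu_2$, which proves (\ref{e:zero}).

Let $m\ge2$ and $c=\cos(\pi/(m+1))\in(0,1)$. For $2\le k\le m$, condition (\ref{e:near}) and Lemma~\ref{l:M}(a),(d) give
\[
\hM_k^-\preceq c^{-2}\hM_{k-1}-\epsilon\,G_{k-1}\hS_{k-1}G_{k-1}
\]
for some $\epsilon>0$. Hence $b_k\le a_{k-1}/c$, and
\begin{equation}
b_2^2\le c^{-2}a_1^2-\epsilon\|D^{1/2}X_1G_1\hQ_1^{1/2}\|_F^2 .
\label{e:strict}
\end{equation}
Apply Lemma~\ref{l:key} to the terms $k\le m$ of (\ref{e:sum}), and apply (\ref{e:last}) to the remaining term if $m=K-1$. The result is
\begin{align*}
0\ge{}&\sum_{k=1}^K\hat\mu_k+\Big[\sum_{k=1}^ma_k^2-\frac1c\sum_{k=2}^ma_ka_{k-1}\Big]\\
&+\sum_{k=2}^ma_k\Big(\frac{a_{k-1}}c-b_k\Big).
\end{align*}
The bracket is nonnegative by (\ref{e:path}), and so is every other summand. They all vanish.

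Suppose that some $a_k$ with $k\le m$ is nonzero. By the equality case of (\ref{e:path}), all of $a_1,\dots,a_m$ are then positive, and so $b_2=a_1/c$. But $a_1>0$ implies $X_1G_1\ne0$, and then (\ref{e:label}) and (\ref{e:strict}) give $b_2<a_1/c$. This contradiction proves (\ref{e:zero}).

Since $D\succ0$, (\ref{e:zero}) gives $\hM_kX_k=0$ for $k\le m$. If $m=K-1$, this also holds for $k=K$ by (\ref{e:last}). Moreover $\hat\mu_k=0$ gives $\hL_kQ_k=0$, so $\hL_k\Delta_k=0$. Therefore
\[
\hD\Delta_k=r_k\hM_k\Delta_k=-r_k\hM_kX_{k-1}\quad\text{for all }k .
\]
As $X_0=0$ and $\hD\succ0$, induction on $k$ shows that every $\Delta_k$ is zero.
\end{IEEEproof}

For equal weights and few receivers, no ordering of the channels is needed. The proof uses a norm built from both prices.

\begin{prop}
\label{p:equal}
Let $r_1=\dots=r_K$. The NoE is unique on every GBC if $K\le5$. Under a covariance constraint it is also unique for $K=6$.
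\end{prop}
\begin{IEEEproof}
The hypothesis says that $m\le5$. By scaling, we may take $r_k=1$. The norm $\|X\|:=\|X\|_{D,\hD}$ splits, for each $k$, as
\[
\|X\|^2=\|X\|^2_{M_k,\hM_k}+|X|_k^2,
\]
where the seminorm $|\cdot|_k$ is defined by
\[
|X|_k^2=\|X\|^2_{M_k,\hL_k}+\|X\|^2_{L_k,\hM_k}+\|X\|^2_{L_k,\hL_k}.
\]
We have $L_k\Delta_k=-L_k\hQ_k$, $\Delta_k\hL_k=Q_k\hL_k$ and $L_k\Delta_k\hL_k=0$. By Lemma~\ref{l:M}(e), there is one $\rho<1$ such that, for all $k$,
\begin{align*}
|\Delta_k|_k^2&=\Tr(Q_kM_kQ_k\hL_k)+\Tr(\hQ_k\hM_k\hQ_kL_k)\\
&\le\rho(\mu_k+\hat\mu_k).
\end{align*}
Put $\theta_k=\tau_k-(1-\rho)(\mu_k+\hat\mu_k)$. For fixed $k$, let $p,p_0$ be the seminorms $\|\cdot\|_{M_k,\hM_k}$ of $X_k,X_{k-1}$, and let $s,s_0$ be their seminorms $|\cdot|_k$. By (\ref{e:tau}) and the Cauchy--Schwarz and triangle inequalities,
\[
\theta_k\ge p^2-pp_0+(s-s_0)^2 .
\]
For $k=2,3,4$ we have
\[
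p^2-pp_0\ge\frac{p^2}k-\frac{p_0^2}{k-1},\quad
(s-s_0)^2\ge\frac{s^2}k-\frac{s_0^2}{k-1}.
\]
Indeed, the differences are quadratic forms with positive diagonal coefficients and discriminants $1-4/k$ and $0$. For $k=5$ we use $p^2-pp_0\ge-p_0^2/4$. For the indices that occur, this gives
\begin{gather*}
\theta_1\ge\|X_1\|^2,\qquad\theta_5\ge-\frac{\|X_4\|^2}4,\\
\theta_k\ge\frac{\|X_k\|^2}k-\frac{\|X_{k-1}\|^2}{k-1}\quad(k=2,3,4).
\end{gather*}
These bounds telescope to $\sum_{k\le m}\theta_k\ge0$. By (\ref{e:sum}) and (\ref{e:last}), it follows that $\mu_k=\hat\mu_k=0$ for all $k\le K$.

Consequently $L_k\Delta_k=\hL_k\Delta_k=0$, and (\ref{e:tau}) becomes $\tau_k=\langle\Delta_k,X_k\rangle_{D,\hD}$. Now (\ref{e:sum}) reads
\[
\frac12\|X_K\|^2+\frac12\sum_{k=1}^K\|\Delta_k\|^2\le0,
\]
so $Q=\hQ$.
\end{IEEEproof}

\subsection{Sharpness of the uniqueness results}
We construct aligned channels with several NoEs by choosing the prices first. Given an AMBC and a price $D\succ0$, define recursively the water-filling responses (cf.\ \cite{SPB})
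\[
Q_k(D)=D^{-1/2}\big(r_kI-D^{1/2}Z_kD^{1/2}\big)_+D^{-1/2}.
\]
Here $Z_k=N_k+\Sigma_{k-1}(D)$, and $(\cdot)_+$ is the positive part of a symmetric matrix. These responses are continuous in $D$ and in the $N_i$. Diagonalizing $D^{1/2}Z_kD^{1/2}$ shows that
\[
L_k(D):=D-r_k(N_k+\Sigma_k(D))^{-1}
\]
is positive semidefinite and satisfies $L_k(D)Q_k(D)=0$. Thus (\ref{e:k1}) holds. If $S:=\Sigma_K(D)\succ0$, then by Lemma~\ref{l:kkt} the responses form an NoE for the covariance constraint $S$.

Given orthogonal projections $P_k$ and numbers $q_k,z_k>0$, write $\bP_k=I-P_k$ and let
\begin{equation}
N_k=r_kI+z_k\bP_k-\sum_{i\le k}q_iP_i .
\label{e:noise}
\end{equation}

\begin{lemma}
\label{l:lin}
Suppose that the matrices (\ref{e:noise}) are positive definite. Then $Q_k(I)=q_kP_k$, and $Q_k(D)$ is smooth near $D=I$.

For symmetric $E$, let $\dot\Sigma_k$ be the derivative of $\Sigma_k(I-\epsilon E)$ at $\epsilon=0$. Keep the $r_k$ and $P_k$ fixed, and let $q_k\to\bar q_k$ and $q_k/z_k\to0$ for all $k$. Then $\dot\Sigma_k\to Y_k$, where $Y_0=0$ and
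\begin{align}
Y_k={}&Y_{k-1}+P_k(r_kE-Y_{k-1})P_k\nonumber\\
&+\bar q_k(P_kE\bP_k+\bP_kEP_k).
\label{e:rec}
\end{align}
\end{lemma}
\begin{IEEEproof}
At $D=I$, induction gives $r_kI-Z_k=q_kP_k-z_k\bP_k$ and $Q_k(I)=q_kP_k$. The map $A\mapsto A_+=(A+(A^2)^{1/2})/2$ is smooth near a nonsingular symmetric matrix, so the responses are smooth near $I$.

At $\epsilon=0$ we have
\begin{gather*}
M_k=\frac{P_k}{r_k}+\frac{\bP_k}{r_k+z_k},\qquad L_k=\frac{z_k\bP_k}{r_k+z_k},\\
\dot L_k=-E+r_kM_k\dot\Sigma_kM_k .
\end{gather*}
Differentiating $L_kQ_k=0$ gives
\[
q_k\dot L_kP_k+L_k(\dot\Sigma_k-\dot\Sigma_{k-1})=0 .
\]
The blocks of this equation are
\begin{align}
P_k\dot\Sigma_kP_k&=r_kP_kEP_k,\nonumber\\
\bP_k\dot\Sigma_k\bP_k&=\bP_k\dot\Sigma_{k-1}\bP_k,\label{e:blocks}\\
\bP_k\dot\Sigma_kP_k&=\bP_k\frac{z_k\dot\Sigma_{k-1}+q_k(r_k+z_k)E}{q_k+z_k}P_k .\nonumber
\end{align}
In the last line, the coefficients of $\dot\Sigma_{k-1}$ and $E$ tend to $1$ and $\bar q_k$. Induction on $k$ gives (\ref{e:rec}).
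\end{IEEEproof}

On an AMBC, $\gamma G_k\preceq G_{k-1}$ is equivalent to $\gamma N_{k-1}\preceq N_k$. The next result therefore shows that the constant in (\ref{e:near}) is optimal for a covariance constraint.

\begin{prop}
\label{p:sharp}
Let $K\ge3$ and $0<\gamma<\cos^2(\pi/K)$. There exist an AMBC with $t=2$ and $\gamma N_{k-1}\preceq N_k$ for $2\le k\le K$, a covariance constraint, and weights $r_1>\dots>r_K>0$, for which two NoEs give different rates to receiver~$1$.
\end{prop}
\begin{IEEEproof}
Here $m=K-1$. We first arrange that receivers $1,\dots,m$ together demand more power in one direction when its price rises.

Choose $\beta$ with $\sqrt\gamma<\beta<\cos(\pi/K)$. Put $r_k=\beta^{2k}$ and $\xi_k=\beta^k\sin(k\pi/K)$. By the equality case of (\ref{e:path}),
\begin{align*}
\Lambda&:=\sum_{k=1}^m\frac{\xi_k(\xi_k-\xi_{k-1})}{r_k}\\
&=\Big(1-\frac{\cos(\pi/K)}\beta\Big)\sum_{k=1}^m\sin^2\frac{k\pi}K<0 .
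\end{align*}
Let $e_1,e_2$ be the standard basis and $E=e_2e_2^T$. For small $\eta>0$ and $1\le k\le m$, let $P_k=u_ku_k^T$ with
\[
u_k=\sqrt{1-\eta\xi_k/r_k}\;e_1+\sqrt{\eta\xi_k/r_k}\;e_2 .
\]
When all $\bar q_k=0$, (\ref{e:rec}) gives $Y_k=\sum_{i\le k}\alpha_iP_i$, where
\[
\alpha_k=\eta\xi_k-\sum_{i<k}\alpha_i(u_i^Tu_k)^2 .
\]
As $\eta\to0$ we have $u_i^Tu_k\to1$, so $\alpha_k/\eta\to\xi_k-\xi_{k-1}$ by induction. Hence
\[
\eta^{-2}e_2^TY_me_2=\sum_{k=1}^m\frac{\alpha_k}\eta\,\frac{\xi_k}{r_k}\longrightarrow\Lambda .
\]
Fix $\eta$ with $e_2^TY_me_2<0$. Define $N_1,\dots,N_m$ by (\ref{e:noise}) with $q_k=\delta^2$ and $z_k=\delta$. For all small $\delta>0$ these matrices are positive definite, and Lemma~\ref{l:lin} gives $e_2^T\dot\Sigma_me_2<0$.

Now take $D=I+\epsilon E$ and $\hD=I$, with $\epsilon>0$. For $k\le m$, put $Q_k=Q_k(D)$ and $\hQ_k=Q_k(I)$. For the last receiver, put
\[
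Q_K=\delta e_1e_1^T,\qquad\hQ_K=Q_K+\Sigma_m(D)-\Sigma_m(I).
\]
The two tuples have the same sum $S$. For fixed $\delta$, the upper left entry of $\hQ_K$ is $\delta+O(\epsilon)$, and
\[
|\hQ_K|=-\epsilon\delta\,e_2^T\dot\Sigma_me_2+O(\epsilon^2).
\]
Thus $S\succeq\hQ_K\succ0$ for small $\epsilon$. Let $N_K=r_KI-S$. By taking first $\delta$ and then $\epsilon$ small, we bring every $N_k$ as close to $r_kI$ as we wish. Since $r_k/r_{k-1}=\beta^2>\gamma$, we obtain $N_k\succ0$ and $\gamma N_{k-1}\preceq N_k$.

Finally, $r_K(N_K+S)^{-1}=I$. So (\ref{e:k1}) holds for $k=K$ with $L_K=\epsilon E$ and $\hL_K=0$, and both tuples are NoEs. By (\ref{e:blocks}), the derivative of the rate of receiver~$1$ along $I-\epsilon E$ is $\Tr(M_1\dot\Sigma_1)=u_1^TEu_1>0$. Its two rates therefore differ for small $\epsilon$.
\end{IEEEproof}

The bound on $K$ in Proposition~\ref{p:equal} is also exact. We use the classical degree argument for bifurcation, due to Krasnosel'skii (see \cite{Deimling}). A negative Jacobian determinant is used for a similar purpose in congestion games in \cite{Harks}.

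\begin{prop}
\label{p:seven}
For every $K\ge7$, there exist an AMBC with $t=4$ and a covariance constraint for which the game with equal weights has at least two NoEs.
\end{prop}
\begin{IEEEproof}
Let $r_k=1$, and suppose first that $K=7$. Write $\Pi(\phi)$ for the orthogonal projection of $\mathbb R^2$ onto $(\cos\phi,\sin\phi)^T$. Put $\Pi=\Pi(0)$ and $V=\Pi(\psi)$, where $\psi\in(0,\pi/2]$. Define the block diagonal projections
\begin{gather*}
P_1=\Pi\oplus\Pi,\qquad P_2=\Pi\oplus0,\qquad P_3=0\oplus\Pi,\\
P_k=\Pi(\phi_k)\oplus V\quad(4\le k\le7),
\end{gather*}
with $(\phi_4,\dots,\phi_7)=(30^\circ,10^\circ,-10^\circ,-30^\circ)$. For $0<\delta<1/6$, use (\ref{e:noise}) with $z_k=1/\delta$, with $q_2=q_3=1-6\delta$, and with $q_k=\delta$ for the other five indices. Since $P_2+P_3\preceq I$, every $N_k\succeq\delta I$.

For $C\in\mathbb R^{2\times2}$ with $\|C\|_F<1$, let
\[
E(C)=\begin{pmatrix}0&C\\C^T&0\end{pmatrix},
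\]
and let $h_\psi(C)$ be the upper right block of $\Sigma_7(I-E(C))$. Then $h_\psi(0)=0$. We will find $\psi$ and $C\ne0$ with $h_\psi(C)=0$.

By Lemma~\ref{l:lin}, as $\delta\to0$ the derivative $h_\psi'(0)$ tends to the linear map $C\mapsto B_7$. Here $B_k$ is the upper right block of $Y_k$ in (\ref{e:rec}), with $E=E(C)$, $\bar q_2=\bar q_3=1$ and all other $\bar q_k=0$. The first three steps give
\[
B_3=\Pi C\Pi+\Pi C+C\Pi=\begin{pmatrix}3C_{11}&C_{12}\\C_{21}&0\end{pmatrix}.
\]
Thus $R:=C-B_3=\operatorname{diag}(-2C_{11},C_{22})$. For $k\ge4$,
\[
B_k=B_{k-1}+\Pi(\phi_k)(C-B_{k-1})V .
\]
Such a step leaves $(C-B_{k-1})(I-V)$ unchanged and multiplies $(C-B_{k-1})V$ on the left by $I-\Pi(\phi_k)$. Hence $B_7=B_3+FRV$, where $F=I-T$ and
\[
T=(I-\Pi(\phi_7))\cdots(I-\Pi(\phi_4))=g\,w_7w_4^T .
\]
Here $g=\cos^320^\circ$ and $w_k=(-\sin\phi_k,\cos\phi_k)^T$. The matrix $T$ has rank one, with $T_{11}=-g/4$ and $T_{22}=3g/4$. It follows that $F_{22}=1-3g/4$ and $|F|=1-g/2$.

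Since $R$ depends only on the diagonal of $C$, the map $C\mapsto B_7$ is block triangular, with an identity block for $(C_{12},C_{21})$. Its determinant is
\begin{align*}
&\begin{vmatrix}3-2F_{11}V_{11}&F_{12}V_{21}\\-2F_{21}V_{12}&F_{22}V_{22}\end{vmatrix}\\
&\quad=\sin^2\psi\,\big(3F_{22}-2|F|\cos^2\psi\big)\\
&\quad=\sin^2\psi\,\big(3-\tfrac94g-(2-g)\cos^2\psi\big).
\end{align*}
This is positive at $\psi=\pi/2$. As $\psi\to0$, the last factor tends to $1-5g/4$, which is negative because $g>0.82$. So the determinant is negative at some $\psi_0\in(0,\pi/2)$. Fix $\delta$ so small that $\det h'_{\psi_0}(0)<0<\det h'_{\pi/2}(0)$.

For small $\sigma>0$, the Brouwer degrees of $h_{\psi_0}$ and $h_{\pi/2}$ on the ball $\|C\|_F<\sigma$, at the value $0$, are then $-1$ and $+1$. Also, $\Sigma_7(I)=\sum_kq_kP_k\succ0$ for all $\psi\in[\psi_0,\pi/2]$. By compactness, we can choose $\sigma$ so that $\Sigma_7(I-E(C))\succ0$ on the closed ball for all these $\psi$. The degree is constant along a homotopy with no zero on the boundary. Hence $h_\psi(C)=0$ for some $\psi\in[\psi_0,\pi/2]$ and some $C$ with $\|C\|_F=\sigma$.

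For this pair, put $D=I-E(C)$, $Q_k=Q_k(D)$ and $S=\Sigma_7(D)$. The matrices $S$ and $N_k$ are block diagonal, so they commute with $J=I\oplus(-I)$. Therefore $(Q_k)_k$ and $(JQ_kJ)_k$ are both NoEs, with prices $D$ and $JDJ$. If they were equal, every $Q_k$ would be block diagonal. By (\ref{e:k1}), the matrix
\[
DS=\sum_k(N_k+\Sigma_k)^{-1}Q_k
\]
would then be block diagonal, and so would $D$, since $S\succ0$. This contradicts $C\ne0$.

For $K>7$, add receivers with $Q_k=0$ and $N_k=\nu I$, where $\nu^{-1}I\preceq D$. Condition (\ref{e:k1}) holds for them at both prices.
\end{IEEEproof}

For general constraints, the same examples work with one receiver fewer.

\begin{prop}
\label{p:general}
In each of the following cases there is a game on an AMBC, with $\mS$ defined by two linear power constraints, that has at least two NoEs:
\begin{itemize}
\item[(a)] any $K\ge2$ and $0<\gamma<\cos^2(\pi/(K+1))$, with $\gamma N_{k-1}\preceq N_k$ for $2\le k\le K$ and suitable weights;
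\item[(b)] any $K\ge6$, with equal weights.
\end{itemize}
\end{prop}
\begin{IEEEproof}
Take two NoEs $Q\ne\hQ$ from Proposition~\ref{p:sharp} or Proposition~\ref{p:seven}, with $K+1$ receivers. They have the same sum, so they differ at some $k\le K$. By (\ref{e:last}), applied to receiver $K+1$,
\begin{equation}
\Tr[X_K(\hD-D)]=-\tau_{K+1}\le0 .
\label{e:double}
\end{equation}
Delete the last receiver and replace each $N_k$ by $N_k\oplus N_k$. Put $\omega=\Tr(D\Sigma_K+\hD\hS_K)>0$, and let $\mS$ consist of the $\Sigma\succeq0$ with
\[
\Tr[(D\oplus\hD)\Sigma]\le\omega,\qquad\Tr[(\hD\oplus D)\Sigma]\le\omega .
\]
The tuple $(Q_k\oplus\hQ_k)_{k\le K}$ meets the first constraint with equality, and it meets the second by (\ref{e:double}). It satisfies (\ref{e:k1}) and (\ref{e:k2}) at the price $D\oplus\hD$, so it is an NoE. By symmetry, $(\hQ_k\oplus Q_k)_{k\le K}$ is another.
\end{IEEEproof}

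\subsection{Discussion}
\label{sec:disc}
The weights added by Proposition~\ref{p:main} include all those for which the channel is shared. On an ADBC with a covariance constraint and $r_1\ge\dots\ge r_K$, the point $(S,0,\dots,0)$ satisfies Lemma~\ref{l:kkt} with $D=r_1(N_1+S)^{-1}$. For nonincreasing weights, the unique NoE therefore serves receiver~$1$ alone.

Sharper trace inequalities for DSC could not give Proposition~\ref{p:main}. In our notation, DSC requires
\begin{equation}
\sum_kr_k\langle\Delta_k,X_k\rangle_{M_k,\hM_k}>0
\label{e:dsc}
\end{equation}
for all distinct feasible points. For $K=2$, $t=1$ and $G_1=G_2=1$, the leading term of this sum near $Q=\hQ=0$ is $r_1\Delta_1^2+r_2\Delta_2(\Delta_1+\Delta_2)$. This form is indefinite when $r_2>4r_1$.

The claim of unique rates on every GBC under a sum power constraint \cite[Thm.~3]{YJM13} rests on \cite[Prop.~3]{YJM13}. That proposition states that the sum in (\ref{e:dsc}) is nonnegative for nonincreasing weights. In Proposition~\ref{p:sharp} we have $\sum_k\tau_k=0$ and $\mu_K>0$, so by (\ref{e:tau}) the sum is negative. Both tuples are feasible for a large enough sum power, so the stated inequality is false in general. Proposition~\ref{p:sharp} also shows that the analogue of that theorem for a covariance constraint fails.

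Our sharpness results concern the worst case over channels, and a particular channel may violate (\ref{e:near}) and still have a unique NoE. We do not claim that the constants are optimal for the sum power constraint alone, and we do not treat linear precoding.

\section{Conclusions}
\label{sec:concl}
We showed that the dirty paper coding game on a nearly degraded Gaussian broadcast channel, in which every transmit direction is heard, has a unique normalized equilibrium for every positive weight vector. This removes the restrictions on the weights and the alignment assumption from the earlier uniqueness theorem. For covariance constraints and for general convex constraints, we found the exact uniform factor by which degradedness can be relaxed. For both classes we also found the largest number of receivers for which equal weights give uniqueness on every channel.

\end{document}
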